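# A randomized Jacobian smoothing Brown's method of optimal order for regular semismooth systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown's method for $n$ nonlinear equations uses $n(n+3)/2$ evaluations of single components per iteration. On smooth systems one can do better by reusing old information. We prove that on semismooth systems, in the worst case, one cannot. Let $n\ge2$ and $0<p\le1$, and consider zeros at which the system is $p$-order semismooth and all matrices of the C-subdifferential are nonsingular. In exact arithmetic, a randomized Jacobian smoothing Brown's method converges locally with q-order $1+p$, with probability arbitrarily close to one. The main result is a matching lower bound for all methods that use component values, with randomization and unlimited memory allowed. The optimal order per evaluation on this class is therefore exactly $(1+p)^{2/(n(n+3))}$. For complementarity problems with semismooth data, a local error bound and a regular reduced system, the same result holds with $n$ replaced by the number $m\ge2$ of positive components of the solution.

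**Key words.** Brown's method, semismooth system, nonlinear complementarity problem, optimal order

**AMS subject classifications.** 65H10; 90C33; 65Y20

## 1 Introduction

Equilibrium models in economics and mechanics often take the form of a nonlinear complementarity problem (NCP). A standard approach rewrites the problem as a semismooth system $\Phi(x)=0$ and applies a Newton-type method, see Qi and Sun [1]. Jacobian smoothing methods [2, 3] keep the residual $\Phi$ and take the Jacobian from a smooth approximation.

Brown's method [4] linearizes one equation at a time and eliminates one unknown after each. With difference quotients it needs
$$\nu=(n+1)+n+\dots+2=\frac{n(n+3)}2$$
component evaluations per iteration, against $n(n+1)$ for Newton's method. Krejić, Lužanin and Rapajić [5] combined it with Jacobian smoothing for NCP. They studied its r-superlinear convergence at strictly complementary solutions and observed iteration counts very close to Newton's. This leaves open how much Brown's elimination gains on nonsmooth systems, and whether another method gains more.

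On smooth systems another method does gain more. By reusing the factorization, Brent [6] obtains order three from $\nu+n$ evaluations. We show that on regular $p$-order semismooth systems with $n\ge 2$, Brown's count is exactly optimal. The worst-case local cost of accuracy $\varepsilon$ is
$$\frac{n(n+3)}2\,\log_{1+p}\log\frac1\varepsilon+O(1)$$
component evaluations, where the bounded term depends on the problem and on the run. The lower bound covers randomized methods with unlimited memory. It holds on strongly monotone systems that are $C^\infty$ away from their zero. Methods that always evaluate the whole system, such as the usual secant and quasi-Newton methods, need asymptotically at least $2(n+1)/(n+3)$ times as many evaluations on these systems.

The closest earlier work is the following. Potra, Qi and Sun [7] analysed secant methods for semismooth equations in one variable and for two composite classes in several variables. Brent, Winograd and Wolfe [8] found the optimal order with memory for one smooth equation. The recent bounds of Colbrook [9] and Castro Marín [10] concern deterministic methods without memory on analytic problems. Rabin [11] obtained a triangular count like $\nu$ for solving one linear system exactly by scalar products with its rows, and our dimension count is in his spirit. A linear system, however, has to be learned only once. Here the full count must be forced again in every cycle, against a method that remembers everything and needs only approximate answers.

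The upper bound is the easier half. It combines Brent's orthogonal form of Brown's method [6] with the fact that a Lipschitz function is nearly affine at most points and scales, see Dorronsoro [12]. Its difference steps are extremely small. All results concern evaluation counts in exact arithmetic, with equal cost for each component.

Section 2 fixes the problem class and the admissible methods. The algorithm is analysed in Section 3. Hard systems are constructed in Section 4, and the main theorem is proved in Section 5. Section 6 treats NCP.

## 2 Preliminaries

Throughout, $n\ge2$ and $0<p\le1$. Norms are Euclidean, $\mathcal N(x,r)$ is a closed ball, $e^1,\dots,e^n$ is the canonical basis, and $\hat z=z/\|z\|$. For a locally Lipschitz $\Phi:\mathbb R^n\to\mathbb R^n$, the set $\partial\Phi_i(x)$ is Clarke's generalized gradient. The C-subdifferential $\partial_C\Phi(x)$ consists of the matrices whose $i$-th row lies in $\partial\Phi_i(x)$ for every $i$.

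**Definition 1** *A locally Lipschitz system $\Phi$ with zero $x^*$ belongs to the class $\mathcal S_p$ if it is directionally differentiable at $x^*$, if for some $L$ and all $x$ near $x^*$*
$$|\Phi_i(x)-g\cdot(x-x^*)|\le L\|x-x^*\|^{1+p},\qquad g\in\partial\Phi_i(x),\quad i=1,\dots,n,\tag{1}$$
*and if all elements of $\partial_C\Phi(x^*)$ are nonsingular.*

The first two conditions express $p$-order semismoothness at $x^*$, called strong semismoothness when $p=1$. The third is the regularity assumption of [5, Theorem 2].

**Definition 2** *A method repeatedly chooses an index $i$ and a point $x$ and receives $\Phi_i(x)$. After $N$ such evaluations it names an approximation $y^N$. Its choices are measurable functions of the starting point, a random seed and all values received so far. A vector method always evaluates all $n$ components at the same point, and for it $N$ is a multiple of $n$.*

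Fix a smooth probability density $\varphi$ supported in the unit ball. For a smoothing parameter $\mu>0$ put $f_\mu(x)=\int f(x-\mu y)\varphi(y)\,dy$.

**Lemma 1** *Let $f$ be $L$-Lipschitz on $\mathcal N(y,3\rho)$ and let $\|v\|=1$. Draw $z$ uniformly from $\mathcal N(y,\rho)$ and, independently, $j$ uniformly from $\{1,\dots,J\}$. Put $\mu=2^{-j}\rho$. Then, with $C$ depending only on $n$ and $\varphi$,*
$$\mathbb E\left|\frac{f(z+\mu v)-f(z)}\mu-\nabla f_\mu(z)\cdot v\right|^2\le\frac{CL^2}J .$$

**Proof.** We may assume $y=0$, $\rho=1$ and $f(0)=0$. Multiply $f$ by a cutoff that equals one on $\mathcal N(0,2)$ and vanishes outside $\mathcal N(0,3)$. The expectation is unchanged, and now $\|\nabla f\|_{L^2}\le CL$. As a function of $z$, the expression inside the modulus has Fourier transform $\mu^{-1}a(\mu\omega)\mathcal Ff(\omega)$, where
$$a(\omega)=e^{\mathrm iv\cdot\omega}-1-\mathrm i(v\cdot\omega)\mathcal F\varphi(\omega),\qquad |a(\omega)|\le C\min\{\|\omega\|^2,1\}.$$
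Hence $\sum_j4^j|a(2^{-j}\omega)|^2\le C\|\omega\|^2$, and Plancherel's theorem gives the claim. $\square$

## 3 The algorithm and convergence result

**Algorithm 1: Randomized Jacobian smoothing Brown's method**

**S0:** Let $u\in\mathbb R^n$ and $\rho_0\in(0,1/2)$ be given. Define $\rho_{k+1}=\rho_k^4$ and set $k:=0$.

**S1:** Draw $x^k$ uniformly from $\mathcal N(u,\rho_k)$. Put $u^1=x^k$ and $Q_1=I$.

**S2:** For $i=1,\dots,n$ do the following. Draw $z^i$ uniformly from $\mathcal N(u^i,\rho_{k+1})$ and $j$ uniformly from $\{1,\dots,\lceil\rho_k^{-5}\rceil\}$, and put $\mu=2^{-j}\rho_{k+1}$. Let $d^i\in\mathbb R^{n-i+1}$ have the entries
$$\big(\Phi_i(z^i+\mu v)-\Phi_i(z^i)\big)/\mu,\qquad v\text{ a column of }Q_i .$$
Stop if $d^i=0$. Otherwise put
$$u^{i+1}=u^i-\Phi_i(z^i)\,Q_id^i/\|d^i\|^2,$$
and let the columns of $Q_{i+1}$ be an orthonormal basis of $\operatorname{range}Q_i\cap(Q_id^i)^\perp$.

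**S3:** Put $u:=u^{n+1}$, increase $k$ by one and go to S1. ♣

One iteration uses exactly $\nu$ evaluations.

**Theorem 1** *Let $\Phi\in\mathcal S_p$. There are $\bar\rho,C>0$, depending on $\Phi$, with the following property. If the starting point satisfies $\|u-x^*\|\le\bar\rho$ and if $\rho_0\le\bar\rho$, then with probability at least $1-C\rho_0$ Algorithm 1 never stops and*
$$\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^{1+p}\le\tfrac12\|x^k-x^*\|\qquad\text{for all }k .$$

**Proof.** By compactness there is $\beta>0$ such that every matrix whose rows lie within $\beta$ of the respective sets $\partial\Phi_i(x^*)$ has smallest singular value at least $\beta$. We work in a ball about $x^*$ on which $\Phi$ is Lipschitz, (1) holds, and $\partial\Phi_i(x)$ lies within $\beta/2$ of $\partial\Phi_i(x^*)$.

Suppose that $e=\|x^k-x^*\|$ is small. Except with probability $\rho_k^n$ we have $e\ge\rho_k^2$, and then $\rho_{k+1}\le e^2$. We show by induction on $i$ that $\|u^i-x^*\|\le Ce$.

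The vector $g^i=\nabla(\Phi_i)_\mu(z^i)$ is an average of gradients at points within $2e^2$ of $u^i$. So it lies within $\beta/2$ of the convex set $\partial\Phi_i(x^*)$. By Lemma 1, except with probability $C\rho_k$, we have $\|d^i-Q_i^\top g^i\|\le\rho_k^2\le e$. Put
$$a^i=g^i+Q_i(d^i-Q_i^\top g^i).$$
Then $a^i$ lies within $\beta$ of $\partial\Phi_i(x^*)$ and $Q_i^\top a^i=d^i$. Averaging (1) gives
$$|\Phi_i(z^i)-a^i\cdot(u^i-x^*)|\le Ce^{1+p}.\tag{2}$$
The range of $Q_i$ is $\{a^1,\dots,a^{i-1}\}^\perp$. Thus $\|d^i\|$ is the distance from $a^i$ to the span of its predecessors, which is at least $\beta$. Hence $\|u^{i+1}-u^i\|\le Ce$, and the induction is complete.

The later corrections are orthogonal to $a^i$, so $a^i\cdot(u^{n+1}-u^i)=-\Phi_i(z^i)$. By (2), $|a^i\cdot(u^{n+1}-x^*)|\le Ce^{1+p}$ for every $i$. Therefore $\|x^{k+1}-x^*\|\le Ce^{1+p}$. For small $\bar\rho$ the argument can be repeated for all $k$, and the exceptional probabilities sum to at most $C\rho_0$. $\square$

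The same estimates apply to the Newton version, which uses one pair $(z,\mu)$ for all components and takes every $Q_i=I$. It sets $u=x^k-A^{-1}\Phi(z)$, where $A$ has the rows $d^i$. This is a vector method of order $1+p$ with $n(n+1)$ evaluations per iteration.

## 4 A family of hard systems

From now on $C$ denotes constants that depend only on $n$ and $p$. Put
$$\ell_k=\lceil(1+p)^k\rceil-k^3,\qquad r_k=2^{-\ell_k},\qquad k\ge k_0-1,$$
where $k_0$ is large. Then
$$r_{k+1}/r_k^{1+p}\le2^{-pk^3/2}.\tag{3}$$
All random variables introduced in this section are independent.

We begin with homogeneous functions that have random features at many angular scales. Fix a smooth $\psi:\mathbb R^n\to[0,1]$ that equals one on $[-1,1]^n$ and vanishes outside $[-2,2]^n$. Let the coefficients $c_{ijl}$, for $1\le i\le n$, $j\ge1$ and $l\in\mathbb Z^n$, be uniform in $[-1,1]$. Define $W_i^k(0)=0$ and
$$W_i^k(z)=z_i+\eta\|z\|\sum_{j=1}^{\ell_{k+1}}j^{-2}2^{-j}\sum_l c_{ijl}\,\psi(2^j\hat z-l).$$
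The supports at each level $j$ have bounded overlap. So we can fix $\eta>0$, depending only on $n$, such that $\|\nabla W_i^k-e^i\|\le1/(8n)$.

Next we make these functions linear on narrow cones. Write $\lambda=r_{k+1}$. Choose a smooth $\chi:\mathbb R\to[0,1]$ whose integer translates sum to one, which equals one on $[k^{-2},1-k^{-2}]$, vanishes outside $[-k^{-2},1+k^{-2}]$, and satisfies $|\chi'|\le Ck^2$. Let $\tau^k$ be uniform in $[0,1)^n$. For unit vectors $w$ and $q\in\mathbb Z^n$ put
$$\chi_q^k(w)=\prod_{j=1}^n\chi(w_j/\lambda-\tau_j^k-q_j).$$
On the support of $\chi_q^k$ we have $\|w-\hat q\|\le C\lambda$. We say that $w$ lies in the *cell* $q$ if $w/\lambda-\tau^k-q\in[k^{-2},1-k^{-2}]^n$.

For $q\ne0$ let $b_{iq}^k$ be uniform in $[-1,1]$, and let $\gamma_{iq}^k$ be uniform in the unit ball of $q^\perp$. Define
$$g_{iq}^k=\nabla W_i^k(\hat q)+2^{-k}\big(\lambda b_{iq}^k\hat q+\gamma_{iq}^k\big),\qquad H_i^k(z)=\sum_q\chi_q^k(\hat z)\,g_{iq}^k\cdot z.\tag{4}$$
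Thus $H_i^k$ is positively homogeneous, and $H_i^k(z)=g_{iq}^k\cdot z$ when $\hat z$ lies in the cell $q$.

**Lemma 2** *For large $k$, the vectors $g_{iq}^k$ and $\nabla H_i^k(z)$, $z\neq 0$, lie within $1/(4n)$ of $e^i$. Moreover,*
$$|H_i^k(z)-W_i^k(z)|\le r_{k+1}\|z\|,\qquad|H_i^k(z)-H_i^{k-1}(z)|\le Cr_k\|z\| .$$

**Proof.** Near the unit sphere, $\|\nabla^2W_i^k\|\le C\sum_{j\le\ell_{k+1}}2^jj^{-2}\le C/(\lambda\ell_{k+1}^2)$. Put $\varepsilon_k=\ell_{k+1}^{-2}+2^{-k}$. Use Taylor's formula, Euler's identity $\nabla W_i^k(\hat q)\cdot\hat q=W_i^k(\hat q)$, and $\gamma_{iq}^k\perp q$. On the support of $\chi_q^k$ they give
$$\|g_{iq}^k-\nabla W_i^k(w)\|\le C\varepsilon_k,\qquad|g_{iq}^k\cdot w-W_i^k(w)|\le C\lambda\varepsilon_k .$$
Since $\|\nabla\chi_q^k\|\le Ck^2/\lambda$, we obtain
$$\|\nabla H_i^k-\nabla W_i^k\|\le Ck^2\varepsilon_k,\qquad |H_i^k-W_i^k|\le C\lambda\varepsilon_k\|z\|.$$
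Here $k^2\varepsilon_k\to0$. The last assertion follows from $|W_i^k-W_i^{k-1}|\le Cr_k\|z\|$. $\square$

Finally we glue the functions $H^k$ along a sequence of nested balls. Let $\zeta^k$ be uniform in the unit ball, and put
$$\xi^{k_0}=(1,\dots,1)^\top,\quad \xi^{k+1}=\xi^k+r_k^{1+p}\zeta^k,\quad D_k=\mathcal N(\xi^k,r_k),\quad x^*=\lim_k\xi^k .$$
Then $\|x^*-\xi^k\|\le2r_k^{1+p}$ and $D_{k+1}\subset\mathcal N(\xi^k,r_k/8)$. Fix a smooth $\alpha:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and zero on $[3/4,\infty)$. For $x\in D_k\setminus D_{k+1}$ write $z=x-\xi^k$ and $\rho=\|z\|/r_k$, and set
$$\Phi(x)=(1-\alpha(\rho))H^{k-1}(z)+\alpha(\rho)H^k\big(z-\alpha(2\rho)r_k^{1+p}\zeta^k\big).\tag{5}$$
Set $\Phi(x)=H^{k_0-1}(x-\xi^{k_0})$ outside $D_{k_0}$, and $\Phi(x^*)=0$. The two arguments in (5) coincide for $\rho\ge3/8$, and the first term vanishes for $\rho\le1/2$.

**Lemma 3** *For every outcome, $\Phi$ is Lipschitz, strongly monotone and $C^\infty$ outside $x^*$, and it belongs to $\mathcal S_p$.*

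**Proof.** On both sides of the boundary of $D_{k+1}$ we have $\Phi(x)=H^k(x-\xi^{k+1})$. So $\Phi$ is smooth outside $x^*$. It is continuous at $x^*$, since $\|\Phi\|\le Cr_k$ on $D_k$.

Let $\rho\ge1/4$. By Lemma 2, the derivatives of the cutoffs contribute $O(r_k^p)$ to $\nabla\Phi_i$. Both arguments in (5) differ from $x-x^*$ by $O(r_k^{1+p})$. Euler's identity therefore bounds the left side of (1) by $Cr_k^{1+p}$, while $\|x-x^*\|\ge r_k/8$.

Let $\rho<1/4$. Then $\Phi(x)=H^k(x-\xi^{k+1})$, and the left side of (1) is at most $C\|x^*-\xi^{k+1}\|\le Cr_{k+1}^{1+p}$. Here $\|x-x^*\|\ge r_{k+1}/2$. This proves (1).

By (1), the derivative of $t\mapsto\Phi(x^*+tz)/t$ is $O(t^{p-1})$, so the directional derivatives at $x^*$ exist. Also $\|\nabla\Phi_i-e^i\|\le1/(2n)$ outside $x^*$, which gives the remaining assertions. $\square$

For $x\ne x^*$, the *direction* $w(x)$ is the normalized common argument of the functions $H$ that enter $\Phi(x)$. Fix a large constant $C_0$. We call $c_{ijl}$ *near* the evaluation $(i,x)$ if $\|2^jw(x)-l\|\le C_0$. Since $W^k$ contains only levels with $2^{-j}\ge r_{k+1}$, we have the following locality property.

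**(L)** The value $\Phi_i(x)$, the values $W_i^k(w(x))$, and the vectors $g_{iq}^k$ with $\chi_q^k(w(x))\ne0$ depend on the array $c$ only through the coefficients near $(i,x)$.

## 5 The optimality result

For general methods put $M=t_*=\nu$. For vector methods put $M=n(n+1)$ and $t_*=n^2+1$.

Fix a deterministic method and a large $k$, and run the method on the random system of Section 4. The first $kM$ evaluations are called *old*. The following ones are called *steps* $1,\dots,t_*$. Together they use all points up to evaluation number $(k+1)M$.

A *hit* occurs if all old points lie outside $D_k$ and the point of some step lies in $D_{k+1}$. Our aim is to prove
$$\Pr(\text{hit})\le C/k^2.\tag{6}$$
We abandon the run if an old point lies in $D_k$, and we end it at a hit. The superscript $k$ is omitted where no confusion can arise.

Homogeneous coordinates allow us to treat all distances from $\xi^k$ at once. Let $Z\in\mathbb R^{n+1}$ be the unit vector along $(\zeta,1)$, and define $P(z,s)=z-s\zeta$. Then $\|P\|\le\sqrt2$ and $\|PY\|\ge\operatorname{dist}(Y,\mathbb RZ)$. Hence, for every subspace $S$,
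$$\|PY\|\ge\|Y\|\operatorname{dist}(Z,S),\qquad Y\in S.\tag{7}$$

We attach a unit vector $X\in\mathbb R^{n+1}$ to each evaluation. If $x\notin D_k$, the evaluation is *outer* and $X=(w(x),0)$. If $x\in D_k$, it is *inner* and $X$ is the unit vector along $(z,\alpha(2\rho)r_k^{1+p})$, in the notation of (5). The rule that assigns $X$ to $x$ does not involve $\zeta$. Before a hit, $w(x)$ is the direction of $PX$.

An inner step with index $i$ *belongs to the piece* $(i,q)$ if its direction lies in the cell $q$. For this piece put $g=g_{iq}$ and $G=P^\top g$. Then
$$G\cdot Z=0,\qquad\|G\|\le3,\qquad G\cdot X=H_i(PX).$$
The value received is determined by $G\cdot X$ and the term with $H^{k-1}$ in (5). That term occurs only when the last coordinate of $X$ is zero.

Put $\theta=2^{-k(k+1)M}$. Since $\ell_k$ grows exponentially, $\lambda/\theta\to0$.

**Lemma 4** *Except with probability $C/k^2$, the following hold for the steps before a hit.*

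*a) Every inner step belongs to a piece.*

*b) For every piece met, $|g\cdot w|\ge\theta^2$ whenever $w$ is the direction of an old evaluation or of a step belonging to that piece.*

**Proof.** a) Fix all variables except $\tau^k$. Outer values do not depend on $\tau^k$. As $\tau^k$ varies, a given direction can lie in at most $2^n$ cells, and the cell determines the value. Following all these alternatives produces a tree with at most $C$ directions. The tree does not depend on $\tau^k$, and it contains the run up to and including the first inner direction that lies in no cell. A fixed direction lies in no cell with probability at most $2n/k^2$.

b) We first show that, with high probability, evaluation number $N$ satisfies $|W_i^k(w)|\ge2^{-kN}$ for each $N$. Fix all variables except $c$. After each evaluation, reveal the coefficients near it. By (L) these determine the run.

Suppose the bound holds before evaluation $N$, and put $h=2^{-k(N-1)}$. If $w$ is within $h/4$ of an earlier direction with the same index, then $|W_i^k(w)|\ge h/2$, because $W_i^k$ is 2-Lipschitz. Otherwise choose $j$ with
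$$h/(32C_0)\le2^{-j}\le h/(16C_0),$$
and let $l$ be a lattice point nearest to $2^jw$. Then $j\le Ck^2\le\ell_{k+1}$, and $c_{ijl}$ has not been revealed. It enters $W_i^k(w)$ with the factor $\eta j^{-2}2^{-j}$. So the bound fails with conditional probability at most $Ck^42^{-k}$.

Thus, except with probability $Ck^52^{-k}$, all evaluations satisfy $|W_i^k(w)|\ge\theta$. By Lemma 2, every piece met then satisfies $|g\cdot\hat q|\ge\theta/2$, and $|g\cdot w|\ge\theta/2$ for its own directions.

Let $w$ be an old direction and $w^\perp$ its projection on $q^\perp$. If $\|w^\perp\|\le\theta/16$, then $|g\cdot w|\ge\theta/4-\theta/8\ge\theta^2$. Otherwise we use $\gamma_{iq}$. As long as a) holds, it has not influenced the run when the piece is first met. Hence $|g\cdot w|<\theta^2$ has conditional probability at most $C2^k\theta$. There are at most $Ck$ pairs to consider. $\square$

We shall reduce the run to a game. A player holds a subspace $V\ni Z$, initially $\mathbb R^{n+1}$. While $\dim V\ge3$, the player may make a *cut*. This means choosing a plane $\Pi\subset V$, being told the line $\Lambda$ spanned by the projection of $Z$ on $\Pi$, and replacing $V$ by $(V\cap\Pi^\perp)+\Lambda$.

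**Lemma 5** *Suppose the player finally names a unit vector $T\in V$, and all choices depend only on the lines told and on randomness independent of $Z$. Then $\Pr(|T\cdot Z|<\varepsilon)\le C\varepsilon$.*

**Proof.** The vector $Z$ has bounded density on the sphere, so we may take it uniform. Without cuts, the bound holds in every dimension $\dim V\ge2$.

Write $Z$ as a normalized standard Gaussian vector of $V$ and use polar coordinates in $\Pi$. Given $\Lambda=\mathbb Re$ with $\|e\|=1$, the vector $Z$ has density proportional to $|Z\cdot e|$ on the unit sphere of the new subspace. This is at most $C$ times the uniform density. Induction on $\dim V$ completes the proof. $\square$

We now keep a *record* of the run, which contains everything the method learns about the pieces. Put $\delta_0=\theta^2$ and $\delta_t=\delta_{t-1}^\kappa$, where the constant $\kappa\ge3$ will be fixed later.

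The record holds a subspace $V$ as in the game. Each piece met is either *open* or *exposed*. For an exposed piece, $G$ is known. For an open piece, $G$ is known on the span $S$ of the vectors $X$ of its steps, and a unit normal $T\perp S$ is stored.

At step $t$, with vector $X$, the record first selects the following unit vectors in $V$, by fixed measurable rules. At $t=t_*$ only T1 is used.

**T1:** A vector orthogonal to $X$.

**T2:** For each open piece with $\dim(S+\mathbb RX)<\dim V$, a vector orthogonal to $S+\mathbb RX$.

**T3:** One vector for each earlier evaluation, old ones included. Let $X'$ be the vector of that evaluation. If $\dim V\ge3$, take a vector orthogonal to $X$ and $X'$. If $\dim V=2$, take an exposed piece with $|G\cdot X'|\ge\delta_{t-1}^2$ and a vector orthogonal to $X-\frac{G\cdot X}{G\cdot X'}X'$.

A selected vector $T$ *fails* if $|T\cdot Z|<\delta_t$, and otherwise it *passes*. The record stops if the piece required in T3 does not exist, if a vector fails, or if an inner step belongs to no piece.

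Otherwise, at an inner step $t<t_*$, the record is told a *label*, namely the number of the first step belonging to the same piece. It is then updated as follows.

**U1:** If the piece is new, $G\cdot X$ is announced. The piece becomes open, with $S=\mathbb RX$ and the normal from T1.

**U2:** If the piece is open, $X\notin S$ and $\dim(S+\mathbb RX)<\dim V$, then $G\cdot Y$ is announced for a unit vector $Y\in(S+\mathbb RX)\cap S^\perp$. The space $S$ is enlarged, and the normal from T2 is stored.

**U3:** If the piece is open, $X\notin S$ and $\dim(S+\mathbb RX)\ge\dim V$, it becomes exposed. Let $T$ be its stored normal. The numbers $G\cdot Y$ are announced for an orthonormal basis of $T^\perp\cap S^\perp$. They determine $G_0=G-(G\cdot T)T$. Then a cut is made with a plane containing the projections of $G_0$ and $T$ on $V$. The line told determines $G\cdot T=-(G_0\cdot Z)/(T\cdot Z)$, and hence $G$.

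In the remaining cases $G\cdot X$ is already known.

**Lemma 6** *a) Cuts occur only when $\dim V\ge3$. If $\dim V=2$ at the start of a step $t<t_*$, then all earlier steps belong to exposed pieces.*

*b) If all vectors selected at a step $t<t_*$ pass, then for every earlier evaluation, with vector $X'$ and direction $w'$,*
$$\|PX\|\ge\delta_t,\qquad\|w-w'\|\ge\tfrac12\delta_t^2\|X-X'\|.\tag{8}$$

*c) For large $k$, outside the exceptional event of Lemma 4, a hit implies that some selected vector fails.*

**Proof.** a) Exposing a piece when $\dim V=d$ requires at least $d$ steps belonging to that piece. The exposures at $d=n+1,\dots,3$ therefore use at least $\nu-2$ steps, and a further exposure would need two more. For general methods only $\nu-1$ steps precede $t_*$, which proves both claims. For vector methods at most $n$ steps before $t_*$ have the same index, so no piece is exposed.

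b) The first inequality follows from T1 and (7). We claim that
$$\operatorname{dist}(Z,\operatorname{span}\{X,X'\})\ge\delta_t^2 .$$
This is immediate if $\dim V\ge3$. If $\dim V=2$, take $T$ and $G$ from T3 and put $T'=T-\frac{T\cdot X'}{G\cdot X'}G$. Then $T'$ is orthogonal to $X$ and $X'$, and $T'\cdot Z=T\cdot Z$. Also $\|T'\|\le1+3\delta_{t-1}^{-2}\le\delta_t^{-1}$, which proves the claim.

Now $w-w'=P(aX-a'X')$ with $a,a'\ge1/\sqrt2$, and $\|aX-a'X'\|^2\ge aa'\|X-X'\|^2$. The second inequality follows from (7).

c) Suppose no vector has failed before step $t$. By a), b) and Lemma 4 b), the piece required in T3 exists, since
$$|G\cdot X'|=\|PX'\|\,|g\cdot w'|\ge\delta_{t-1}\theta^2\ge\delta_{t-1}^2 .$$
So the record continues until a vector fails or the hit occurs. At a hit, (3) gives $\|PX\|\le2^{-pk^3/2}$. This is smaller than $\delta_{t_*}=2^{-O(k^2)}$, so by (7) the vector from T1 fails. $\square$

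The next lemma is the core of the proof. It says that, apart from the cuts, the values carry little information about $Z$.

**Lemma 7** *Let $E_t$ be the event that the record reaches step $t$ and a vector selected there fails. There is a constant $C_1$, independent of $\kappa$, such that $\Pr(E_t)\le\delta_{t-1}^{-C_1}\delta_t$ for large $k$.*

**Proof.** Write $\delta=\delta_{t-1}$. For large $k$, any fixed power of $2^k$ is smaller than $1/\delta$. Only steps $u<t$ whose selected vectors pass need to be answered, and for them (8) holds with $\delta$ in place of $\delta_u$.

*Part 1: each new piece contains a fresh variable.* Suppose step $u<t$ opens the piece $(i,q)$, and write $X_u=(z_u,s_u)$. Let $\sigma_u$ be the minimum of $s_u$ and the distances $\|X_u-X_v\|$, where $v$ runs over the earlier inner steps with index $i$.

We name one variable the *key* of the piece. If $\delta^3\sigma_u<\lambda$, the key is $b_{iq}$. Otherwise it is $c_{ijl}$, where
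$$\delta^3\sigma_u\le2^{-j}<2\delta^3\sigma_u$$
and $l$ is a lattice point nearest to $2^j\hat q$. In this case $1\le j\le\ell_{k+1}$, and the key is near step $u$.

Suppose the key $c_{ijl}$ is also near another evaluation answered before step $t$, with vector $X'=(z',s')$. Then $\|w_u-w'\|\le4C_0\delta^3\sigma_u$, so (8) gives $\|X_u-X'\|\le\sigma_u/2$. By the definition of $\sigma_u$,
$$s'\ge\sigma_u/2>0,\quad\text{and that evaluation is an inner step later than }u.\tag{9}$$

By (L), a key has therefore not influenced the run when it is named. Without changing the law of the run, we may start from an array $c^\circ$ and overwrite each key $c_{ijl}$, at the moment it is named, by a fresh uniform variable.

Let $\mathcal B$ consist of $c^\circ$ and all variables $\zeta,\tau,b,\gamma$ with superscript less than $k$. It is independent of $Z$. By (9) and (L), all outer values and all terms with $H^{k-1}$ can be computed from $\mathcal B$. Consequently the points, the selected vectors and the planes of the cuts are functions of $\mathcal B$, the labels, the announced numbers and the lines told.

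*Part 2: the law of a new gradient.* By (4), the key enters $g=g_{iq}$ as $A\cdot\text{key}\cdot\hat q$, where $A=2^{-k}\lambda$ or $A=\eta j^{-2}2^{-j}$. In both cases $A\ge\delta^5(\sigma_u+\lambda)$. The fresh variable $2^{-k}\gamma_{iq}$ acts in the orthogonal directions. Hence, given $\mathcal B$, $\zeta$, $\tau^k$ and the vectors $g$ of the earlier pieces, the new vector $g$ has density at most
$$\delta^{-C}/(\sigma_u+\lambda).\tag{10}$$

We claim that $G\cdot X_u$ lies in an interval $I_u$ of length $C(\sigma_u+\lambda)$ that is determined by $\mathcal B$ and the record.

If $\sigma_u=\|X_u-X_v\|$, centre the interval at the known number $H_i(PX_v)$ and use the Lipschitz bound for $H_i$.

If $\sigma_u=s_u$, centre it at $W_i^\circ(z_u)$, where $W^\circ$ is $W^k$ computed from $c^\circ$. Then
$$|H_i(PX_u)-W_i(PX_u)|\le2\lambda,\qquad|W_i^\circ(PX_u)-W_i^\circ(z_u)|\le2s_u .$$
An overwritten key, named at a step $v\le u$, affects $W_i(PX_u)$ only if it is near step $u$. In that case $\sigma_v\le2s_u$, by (9) if $v<u$ and by definition if $v=u$. Its effect is then at most $C\sigma_v\le Cs_u$. This proves the claim.

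*Part 3: a Gaussian run.* Consider a second experiment with the same rules, in which the vector $g$ of each new piece is drawn differently. The number $g\cdot PX_u$ is uniform in $I_u$, and the component of $g$ orthogonal to $PX_u$ is an independent standard Gaussian vector.

The true vector $g$ always lies in the set $\{\|g\|\le2,\ g\cdot PX_u\in I_u\}$. On this set the new density is at least $\delta/(C|I_u|)$, because $\|PX_u\|\ge\delta$. There are at most $M$ pieces, so (10) gives
$$\Pr(E_t)\le\delta^{-C}\Pr\nolimits_2(E_t').$$
Here $E_t'$ is $E_t$ with the added condition that all numbers announced in U2 and U3 lie in $[-3,3]$.

In the second experiment, fix $\mathcal B$, $\zeta$ and $\tau^k$. The labels, the lines and the stopping decisions are then functions of the announced numbers. Each number announced in U2 or U3 is an adaptively chosen affine function of independent Gaussian vectors. Given the earlier numbers, $G\cdot Y=g\cdot PY$ is therefore Gaussian with standard deviation $\operatorname{dist}(PY,PS')$, where $S'\ni X_u$ is the subspace on which $G$ has been announced so far.

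The unit vector $Y$ is orthogonal to $S'$, and $S'+\mathbb RY$ is orthogonal to a selected vector that passed. By (7) the standard deviation is at least $\delta$. So the conditional density of $G\cdot Y$ is at most $1/\delta$.

*Part 4: a run in which only the cuts depend on $Z$.* In a third experiment, draw the numbers in U1 uniformly from $I_u$, and those in U2 and U3 uniformly from $[-3,3]$. Guess each label uniformly among the possible ones. Only the lines are told truthfully. Stop only if an operation is undefined.

At most $C$ numbers and $M$ labels are drawn. For fixed $\mathcal B$, $\zeta$ and $\tau^k$, and a given sequence of numbers, all labels agree with those of the second experiment with probability at least $1/C$. The two runs then coincide as long as the second continues. The density bound of Part 3 gives
$$\Pr\nolimits_2(E_t')\le\delta^{-C}\Pr\nolimits_3(\text{a vector selected at step }t\text{ fails}).$$
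The third experiment is a strategy in the game of Lemma 5, and it selects at most $Ck$ vectors at step $t$. So the last probability is at most $Ck\delta_t$. None of the exponents depends on $\kappa$. $\square$

We can now prove the main result.

**Theorem 2** *Let $n\ge2$ and $0<p\le1$. There is a probability distribution on Lipschitz, strongly monotone systems of class $\mathcal S_p$, each $C^\infty$ outside its zero, with the following property. For every method and every starting point, almost surely there is $K<\infty$ such that*
$$\|y^N-x^*\|\ge\exp\big(-K(1+p)^{N/M}\big)\qquad\text{for all }N,\tag{11}$$
*where $M=n(n+3)/2$. For vector methods, (11) holds with $M=n(n+1)$.*

**Proof.** Take the distribution of Section 4 and fix $\kappa=C_1+3$. By Lemma 7, $\Pr(E_t)\le\delta_0$ for each $t$. Lemmas 4 and 6 c) then give (6), uniformly over deterministic methods.

By conditioning on the seed, we may assume that the given method is deterministic. Choose a large $k_1$, and precede the method by $k_1M$ evaluations at a fixed point outside $D_{k_0}$.

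For each $k\ge k_1$, apply (6) to this padded method. Apply it also to the at most $M$ methods that follow it for $kM+t$ evaluations, $0\le t<M$, and then evaluate at its current approximation. The probabilities of all these hits sum to at most $C/k_1$.

If none of them occurs, induction on $k$ shows that the first $kM$ points of the padded method lie outside $D_k$ for every $k\ge k_1$. It follows that $y^N\notin D_{k+1}$ for $k=k_1+\lfloor N/M\rfloor$. Hence
$$\|y^N-x^*\|\ge r_{k+1}/2\ge2^{-(1+p)^{k+1}},$$
which implies (11) with $K=(1+p)^{k_1+1}$. Letting $k_1\to\infty$ completes the proof. $\square$

By Fubini's theorem, each method has a single hard system on which (11) holds almost surely from almost every starting point. One system also serves any countable family of methods, for example all rational values of a parameter.

Theorems 1 and 2 thus identify the optimal order per evaluation on $\mathcal S_p$ as $(1+p)^{1/\nu}$. For vector methods it is $(1+p)^{1/(n(n+1))}$, attained by the Newton version of Section 3.

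## 6 Complementarity problems

Let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz. The NCP
$$x\ge0,\qquad F(x)\ge0,\qquad x\cdot F(x)=0$$
is equivalent to $\Phi(x)=0$, where $\Phi_i(x)=\phi(x_i,F_i(x))$ and $\phi(a,b)=\sqrt{a^2+b^2}-a-b$ is the Fischer–Burmeister function [13]. An evaluation now means one value $F_i(x)$.

For a solution $x^*$ let $\mathcal I=\{i:x_i^*>0\}$ and $m=|\mathcal I|$. An index $i$ is degenerate if $x_i^*=F_i(x^*)=0$. We make two assumptions.

**A1:** For some $L$, $\|x-x^*\|\le L\|\Phi(x)\|$ near $x^*$.

**A2:** The reduced system $x_{\mathcal I}\mapsto F_{\mathcal I}(x_{\mathcal I},0)$, with its zero $x^*_{\mathcal I}$, belongs to $\mathcal S_p$.

**Theorem 3** *Let $2\le m\le n$.*

*a) Under A1 and A2 there is a method that uses $n$ initial evaluations and then $m(m+3)/2$ per iteration, and that converges locally with q-order $1+p$ in the sense of Theorem 1.*

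*b) For every prescribed number of degenerate indices between $0$ and $n-m$, there is a distribution on strongly monotone NCPs satisfying A1 and A2 on which every method almost surely obeys (11) with $M=m(m+3)/2$.*

**Proof.** a) We use the identification rule of Facchinei, Fischer and Kanzow [14]. Evaluate $F$ at a starting point $x$ near $x^*$. For $i\notin\mathcal I$, A1 gives $x_i\le L\|\Phi(x)\|\le\|\Phi(x)\|^{1/2}$. For $i\in\mathcal I$, continuity gives $x_i>\|\Phi(x)\|^{1/2}$. So $\mathcal I$ is known, and Theorem 1 applies to the reduced system.

b) Let $\Psi$ be the random system of Theorem 2 in dimension $m$. Its zero has positive components. Put $F_{\mathcal I}(x)=\Psi(x_{\mathcal I})$. For $j\notin\mathcal I$, put $F_j(x)=x_j$ if $j$ is to be degenerate, and $F_j(x)=x_j+1$ otherwise.

Then $F$ is strongly monotone and A2 holds. Near the solution, $\min\{x_i,F_i(x)\}$ equals $\Psi_i(x_{\mathcal I})$ for $i\in\mathcal I$ and $x_i$ otherwise. The inequality $|\phi(a,b)|\ge(2-\sqrt2)|\min\{a,b\}|$ therefore gives A1. Every method for this NCP is a method for $\Psi$ with no more evaluations, so Theorem 2 applies. $\square$

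Under A1 and A2, the optimal order thus depends only on $p$ and on the size of the support of the solution. Degenerate indices do not change it. The lower bound relies on $F$ being only semismooth at the solution, since for smooth $F$ Brent's method [6] can be applied to the reduced system.
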